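# The price of not flickering: sharp limits for real-time dynamic clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic clustering methods penalize changes of cluster in order to suppress spurious switches (flickering). We determine how much accuracy this must cost. Cluster membership follows a symmetric Markov chain, the data are stationary and may be serially dependent, and assignments are made in real time with knowledge of the model. For two clusters, we derive the exact worst-case misclassification rate as a function of the Bayes error $e$ and the permitted number of switches. For any fixed number $K$ of clusters, the best classifier that switches no more often than the true membership has worst-case error $(1+o(1))\sqrt{(1-1/K)e}$ as $e\to0$. With two clusters, independent Gaussian noise of fixed variance and a vanishing switching probability, the same requirement asymptotically doubles the Bayes error.

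**Key words:** dynamic clustering, flickering, hidden Markov model, misclassification rate, lower bound.

**JEL classification:** C33, C38, D83.

## 1 Introduction

We determine how much accuracy a dynamic clustering method has to give up to keep its assignments stable. We follow one unit of a panel whose cluster membership is a symmetric Markov chain. Its assignments must be made in real time and may change at most $\varphi$ times as often as the true membership. The benchmark is the error $e$ of the Bayes filter, which may switch as often as it likes. Our lower bounds hold for every real-time method, even one that knows the model and has unlimited memory.

The question comes from Custodio João et al. (2022). They call short-lived moves between clusters *flickering*, and damp them by pulling each observation towards the center of the cluster it last occupied. For two persistent clusters and independent symmetric noise, they prove that a little shrinkage also lowers the long-run misclassification rate. Starting from repeated $k$-means, stability and accuracy thus improve together. This leaves open whether a better method could be as accurate as the Bayes filter and as stable as the truth.

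Much of the existing theory places no limit on switching. Khasminskii and Zeitouni (1996) find the error of the Bayes filter under rare switches. Kaddouri and Ndaoud (2026) obtain the online and offline clustering risks of Gaussian hidden Markov models up to constants, and Pambukyan and Nersisyan (2026) compare window rules with the filter. A second line of work charges a cost per switch and solves the control problem for a given observation model; see Bayraktar and Ludkovski (2009) for point processes and Muravlev et al. (2019) for Brownian noise. Switching budgets also appear in online learning, with the best fixed action as the benchmark; see Altschuler and Talwar (2018). We know of no earlier result that gives the worst-case cost of a switching budget relative to the Bayes error.

We obtain three results, all for a known model. First, for two clusters we find the exact worst case over stationary data, for every $e$ and $\varphi$. Second, for any fixed number of clusters, the budget $\varphi=1$ raises the worst-case error from $e$ to order $\sqrt e$, and we find the leading constant as $e\to0$. No method can therefore be as stable as the truth and always stay within a constant factor of the Bayes error. Third, in the two-cluster Gaussian model of Custodio João et al. (2022), the budget $\varphi=1$ costs a factor that tends to two as switches become rare.

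Our arguments draw on ideas from three other areas. First, counting switches through the movement of the posterior is an upcrossing argument in the manner of Doob (1953). We sharpen it with random thresholds, familiar from online algorithms (Karlin et al., 1994), which we pair antithetically (Hammersley and Morton, 1956). Second, our examples prescribe a process of beliefs and then construct data that generate it, as in Kamenica and Gentzkow (2011) and Ely (2017). Using jumps in beliefs to keep a decision maker indifferent is also known in that literature; see Hébert and Zhong (2022). Third, our Gaussian lower bound uses the change of measure from quickest detection; see Lai (1998).

Section 2 defines the problem, the classifiers and the examples. Section 3 states the results, Section 4 illustrates them numerically, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Methodology

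We start by defining the trade-off between errors and switches. We then describe the classifiers behind our two-cluster upper bound and the data behind the matching lower bound.

### 2.1 Real-time classifiers and flickering

A *model* is a stationary process $(c_t,x_t)_{t\in\mathbb Z}$ with labels $c_t\in\{0,\dots,K-1\}$ and observations $x_t$ in any measurable space, such that for some $0<p<1-1/K$,

$$
\mathbb P(c_t=k\mid c_{t-1},x_{t-1},c_{t-2},x_{t-2},\dots)=\begin{cases}1-p&\text{if }k=c_{t-1},\\ q:=p/(K-1)&\text{otherwise.}\end{cases}\tag{1}
$$

The observation $x_t$ may contain the whole cross-section. The model $x_t=c_t+\eta_t$ of Custodio João et al. (2022, Section 3) is a special case, as is the stationary version of their mean-reverting extension.

A *real-time classifier* is a sequence $(\hat c_t)_{t\ge0}$ in which $\hat c_t$ is a function of $x_t,x_{t-1},\dots$ and of a random seed independent of the model. The function may depend on $t$ and on the model. The $\varepsilon$-classifier of Custodio João et al. (2022) is of this kind for each fixed $\varepsilon$. The misclassification rate and the switching rate are

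$$
R=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(\hat c_t\ne c_t),\qquad S=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(\hat c_t\ne\hat c_{t-1}).\tag{2}
$$

Put $\kappa=K/(K-1)$ and call $A=1-\kappa R$ the accuracy. A constant classifier has $A=S=0$.

Let $\mathcal F_t$ be generated by $x_t,x_{t-1},\dots$, and let $\pi_t(k)=\mathbb P(c_t=k\mid\mathcal F_t)$. The Bayes classifier $c^B_t$ is the smallest maximizer of $\pi_t$. We write $R_B$, $S_B$ and $A_B$ for its rates and accuracy. Our object of study is the frontier

$$
R_K^*(e,\varphi)=\sup_{\text{models with }R_B\le e}\ \inf\{R:\ S\le\varphi p\},\tag{3}
$$

where the infimum runs over real-time classifiers. The supremum includes the choice of $p$. Our upper bounds on (3) hold for every $p$, and each of our examples exists for all sufficiently small $p$.

Errors and switches are linked by a simple identity. A classifier that is jointly stationary with the model satisfies

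$$
\mathbb E\big[\pi_t(\hat c_t)-\pi_t(\hat c_{t-1})\big]=pA.\tag{4}
$$

We call the term in brackets the *gap*. It is zero unless the classifier switches, so a classifier that switches only on large gaps cannot switch often.

### 2.2 Antithetic thresholds

Let $K=2$ and $y_t=\pi_t(1)-\pi_t(0)$. For $0<z<1$ and $-1\le v\le1$, define

$$
\psi(v)=\frac{1-z}{1-zv},\qquad u(v)=\frac{2}{\psi(v)+\psi(-v)}=\frac{1-z^2v^2}{1-z}.\tag{5}
$$

The $(z,v)$-classifier is

$$
\hat c_t=\begin{cases}1&\text{if }y_t\ge\psi(v),\\0&\text{if }y_t\le-\psi(-v),\\ \hat c_{t-1}&\text{otherwise.}\end{cases}\tag{6}
$$

We use its stationary version, which reports the label given by the most recent threshold event, and 0 if there has been none. Raising $v$ makes cluster 1 harder to enter and cluster 0 easier to enter. The *antithetic classifier* draws $v$ once, uniformly from $[-1,1]$.

### 2.3 Ladder models

Again let $K=2$. Fix $0<\lambda<1$ and levels $0<w_0<\dots<w_n=1$ such that $g_i:=w_i+w_{n-i}-2\lambda>0$ for all $i$. Put $\Delta_i=w_{i+1}-w_i$. In a *ladder model*, $y_t$ is a stationary Markov chain on the points $sw_i$, $s=\pm1$, with moves

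$$
\begin{aligned}
sw_i&\to sw_{i+1}&&\text{with probability }pw_ig_i/(\lambda\Delta_i),&&i<n,\\
sw_i&\to-sw_{n-i}&&\text{with probability }pw_i/\lambda,&&i<n,\\
sw_n&\to-sw_0&&\text{with probability }2p/(1+w_0).
\end{aligned}\tag{7}
$$

Otherwise it stays put, and we take $p$ small enough for this to have positive probability. We call the first move a *climb* and the other two *reversals*. Appendix A constructs data whose filter is this chain.

At every level below certainty, the probability of a reversal is proportional to the strength of the evidence. When a switch costs $\lambda/p$ units of accuracy, the switches saved by waiting then exactly offset the errors that waiting causes.

## 3 Analytical results

For $\lambda>0$ and $0<z<1-\lambda$, let

$$
I(z,\lambda)=\int_0^1\frac{dv}{1-\lambda u(v)}=\frac{1-z}{z\sqrt{\lambda(1-z-\lambda)}}\arctan\left(z\sqrt{\frac{\lambda}{1-z-\lambda}}\right).\tag{8}
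$$

Our first result gives the whole frontier for two clusters.

**Proposition 1.** *For all $0<e<1/2$ and $\varphi>0$,*

$$
R_2^*(e,\varphi)=\frac12-\frac12\inf_{0<\lambda<1-2e}\ \sup_{2e<z<1-\lambda}\left\{\lambda\varphi+\frac{1-2e/z}{I(z,\lambda)}\right\}.\tag{9}
$$

The upper bound uses only random choices among the classifiers (6) and a constant classifier. The lower bound uses only ladder models. The variable $\lambda$ is the shadow price of the switching budget.

If some excess switching is allowed, the loss is at most a constant factor, and the best factor has a closed form.

**Corollary 1.** *Let $K=2$, $\varphi>1$ and*

$$
C(\varphi)=\frac{3\varphi+\sqrt{9\varphi^2-12(\varphi-1)}}{6(\varphi-1)}.\tag{10}
$$

*In every model, the antithetic classifier with $z=1/C(\varphi)$ has $S\le\varphi p$ and $R\le C(\varphi)R_B$. Moreover, $R_2^*(e,\varphi)/e\to C(\varphi)$ as $e\to0$.*

The distribution of the thresholds depends on $\varphi$ alone. The proof shows that the first claim does not need (1): it holds for any stationary pair $(c_t,x_t)$ with binary labels and $p=\mathbb P(c_t\ne c_{t-1})$.

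The worst case already occurs with additive noise whose shape responds to the last observation.

**Corollary 2.** *Equation (9) remains true if (3) is restricted to models $x_t=c_t+\eta_t$ in which, given $c_t$ and all earlier labels and observations, $\eta_t$ has mean zero, finite variance and a distribution that depends only on $x_{t-1}$.*

The factor $C(\varphi)$ diverges as $\varphi\downarrow1$. The next result describes budgets near one, for any number of clusters.

**Proposition 2.** *Fix $K\ge2$ and $a\in\mathbb R$, and let $\rho$ be the positive root of $\kappa\rho^2+a\rho=1$. As $e\to0$,*

$$
R_K^*(e,1+a\sqrt e)=(\rho+o(1))\sqrt e.\tag{11}
$$

*In particular, $R_K^*(e,1)=(1+o(1))\sqrt{(1-1/K)e}$.*

The square root is due to the real-time requirement. With hindsight, one can draw a label path from its conditional distribution given all the data. That path has $S=p$. If $\bar\pi_t$ denotes the smoothed posterior, its error is $\mathbb E[1-\sum_k\bar\pi_t(k)^2]\le2\mathbb E[1-\max_k\bar\pi_t(k)]\le2R_B$, as in Cover and Hart (1967).

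Finally, consider $K=2$ and $x_t=c_t+\eta_t$, with $\eta_t$ i.i.d. $\mathrm N(0,\sigma^2)$ and independent of the labels. For fixed $\sigma$ and $p\to0$, Theorem 1 of Khasminskii and Zeitouni (1996) gives

$$
R_B=(1+o(1))\,2\sigma^2p\log(1/p).\tag{12}
$$

**Proposition 3.** *In this Gaussian model, fix $\sigma>0$ and $\alpha\in(0,\infty]$, and let $\varphi=1+p^\alpha$, where $p^\infty=0$. As $p\to0$,*

$$
\inf\{R:\ S\le\varphi p\}=\big(1+\min\{\alpha,1\}+o(1)\big)R_B.\tag{13}
$$

To see where the factor two at $\varphi=1$ comes from, let $f$ be the rate of switches to a wrong label. For $K=2$, identity (4) reads $S=p(1-2R)+2f$. Hence $S\le p$ requires $f\le pR$, which is of order $p^2$ up to a logarithm. Such a low false alarm rate takes twice as much evidence as the Bayes filter collects before it switches.

## 4 Numerical illustration

Table 1 compares Corollary 1 with the plain upcrossing bound. Fixed thresholds $\pm1/\varphi$ give $S\le\varphi p$ by (4). Between the thresholds, the conditional error is at most $(1+|y_t|)/2$, against $(1-|y_t|)/2$ for the Bayes classifier. This yields the factor $(\varphi+1)/(\varphi-1)$. Antithetic thresholds divide the resulting bound on $R-R_B$ by two as $\varphi\downarrow1$, and by three as $\varphi\to\infty$.

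**Table 1:** Guaranteed ratio $R/R_B$ for two clusters.

| Budget $\varphi$ | 1.1 | 1.25 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Fixed symmetric thresholds | 21.00 | 9.00 | 5.00 | 3.00 | 1.50 | 1.22 |
| Optimal factor $C(\varphi)$ | 10.69 | 4.72 | 2.76 | 1.82 | 1.18 | 1.08 |

A ladder with four states already shows the square root. Take $n=1$, $\lambda=1/2$ and $w_0=w$. The filter is then either certain, or has received a strong hint of a switch and is waiting for confirmation. Lemma 5 below and its proof give

$$
R_B=\frac{(1-w)^2}{2(1+w^2)},\qquad \frac{S_B}{p}=\frac{4w-2w^2}{1+w^2},\qquad R\ge\frac{1-w^2}{4(1+w^2)}\quad\text{whenever }S\le p.
$$

For $w=0.9$ and $p=0.01$, the Bayes classifier errs about 0.28% of the time and switches about 9.4% more often than the truth. Every real-time method that removes this excess errs at least 2.62% of the time, which is 9.5 times as often.

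## 5 Conclusion

We have quantified the accuracy that real-time clustering loses when its switching rate is capped and membership follows a symmetric Markov chain. For two clusters the worst-case loss is known exactly. For any fixed number of clusters, matching the true switching rate can turn a small Bayes error into one of the order of its square root. Some excess switching can therefore be necessary for accuracy, which matters when a penalty is tuned by counting switches.

Our upper bounds use the true filter and leave out the cost of estimating it. The full frontier for $K\ge3$ remains open.

## References

Altschuler, J. and K. Talwar (2018). Online learning over a finite action set with limited switching. arXiv:1803.01548.

Bayraktar, E. and M. Ludkovski (2009). Sequential tracking of a hidden Markov chain using point process observations. *Stochastic Processes and their Applications 119*(6), 1792–1822.

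Cover, T. M. and P. E. Hart (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory 13*(1), 21–27.

Custodio João, I., J. Schaumburg, A. Lucas, and B. Schwaab (2022). Dynamic nonparametric clustering of multivariate panel data. Working paper, July 29.

Doob, J. L. (1953). *Stochastic Processes*. Wiley.

Ely, J. C. (2017). Beeps. *American Economic Review 107*(1), 31–53.

Hammersley, J. M. and K. W. Morton (1956). A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society 52*(3), 449–475.

Hébert, B. and W. Zhong (2022). Engagement maximization. Working paper.

Kaddouri, I. and M. Ndaoud (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review 101*(6), 2590–2615.

Karlin, A. R., M. S. Manasse, L. A. McGeoch, and S. Owicki (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica 11*(6), 542–571.

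Khasminskii, R. and O. Zeitouni (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications 63*(1), 1–10.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory 44*(7), 2917–2929.

Lorden, G. (1970). On excess over the boundary. *Annals of Mathematical Statistics 41*(2), 520–527.

Muravlev, A., M. Urusov, and M. Zhitlukhin (2019). Sequential tracking of an unobservable two-state Markov process under Brownian noise. arXiv:1908.01162.

Pambukyan, A. and H. Nersisyan (2026). Sliding-window detection of hidden regimes under stochastic switching. arXiv:2611.34905.

## A Proofs of propositions

We first establish six lemmas and then prove the results of Section 3 in order. Throughout, $R_t=\mathbb P(\hat c_t\ne c_t)$.

**Lemma 1.** *Every real-time classifier satisfies*

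$$
\mathbb E[\pi_t(\hat c_t)-\pi_t(\hat c_{t-1})]=p(1-\kappa R_{t-1})+R_{t-1}-R_t.
$$

*In particular, (4) holds for stationary classifiers.*

*Proof.* We have $\mathbb E\pi_t(\hat c_t)=1-R_t$. By (1),

$$
\mathbb E\pi_t(\hat c_{t-1})=\mathbb P(c_t=\hat c_{t-1})=(1-p)(1-R_{t-1})+qR_{t-1}.
$$

Subtract and use $p+q=\kappa p$. □

The next lemma turns a process of beliefs into a model.

**Lemma 2.** *Let $P$ be a transition matrix on a finite set of probability vectors, with stationary distribution $\mu$. Suppose that for every state $\pi$ and label $k$,*

$$
\sum_{\pi'}P(\pi,\pi')\pi'(k)=\pi^-(k):=(1-Kq)\pi(k)+q.\tag{A.1}
$$

*Then there is a model in which $x_t$ is the stationary chain $(\mu,P)$ and $\pi_t=x_t$.*

*Proof.* Given $(c_{t-1},x_{t-1})$ with $x_{t-1}=\pi$, draw $c_t$ according to (1). Then draw $x_t=\pi'$ with probability $P(\pi,\pi')\pi'(c_t)/\pi^-(c_t)$. These probabilities sum to one by (A.1).

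Start from $\mathbb P(x_0=\pi,c_0=k)=\mu(\pi)\pi(k)$. One step of (1) maps the distribution $\pi$ to $\pi^-$. By induction, the joint probability of a path $x_0,\dots,x_t$ and of $c_t=k$ is therefore

$$
\mu(x_0)P(x_0,x_1)\cdots P(x_{t-1},x_t)\,x_t(k).
$$

So the pair is stationary, $x_t$ has the stated law, and the posterior given any finite window ending at $t$ is $x_t$. Extend the process to $\mathbb Z$ and let the window grow. □

The lower bounds on (3) rest on the following condition, under which the Bayes classifier stays optimal when switches are costly.

**Lemma 3.** *Suppose that for some $H>0$, almost surely, for every $l\ne c_t^B$,*

$$
\mathbb P(c^B_{t+1}\ne c^B_t\mid\mathcal F_t)+\mathbb P(c^B_{t+1}=l\mid\mathcal F_t)\le H\big(\pi_t(c_t^B)-\pi_t(l)\big).\tag{A.2}
$$

*Then every real-time classifier satisfies $S+HR\ge S_B+HR_B$.*

*Proof.* Let $d_t=\mathbb 1\{\hat c_t\ne c_t^B\}$. The triangle inequality gives $\mathbb 1\{\hat c_{t+1}\ne\hat c_t\}+d_{t+1}\ge\mathbb 1\{c^B_{t+1}\ne\hat c_t\}$. Considering $d_t=0$ and $d_t=1$ separately, we obtain

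$$
\mathbb 1\{c^B_{t+1}\ne c^B_t\}\le\mathbb 1\{\hat c_{t+1}\ne\hat c_t\}+d_{t+1}-d_t+d_t\big(\mathbb 1\{c^B_{t+1}\ne c^B_t\}+\mathbb 1\{c^B_{t+1}=\hat c_t\}\big).
$$

Condition on $\mathcal F_t$ and the seed. By (A.2), the expectation of the last term is at most $H\,\mathbb E[\pi_t(c^B_t)-\pi_t(\hat c_t)]=H(R_t-R_B)$. Averaging over $t$ proves the claim, because $d_{t+1}-d_t$ telescopes. □

In the next three lemmas, $K=2$.

**Lemma 4.** *Let $A_v$ and $S_v$ be the accuracy and switching rate of the $(z,v)$-classifier. In every model,*

$$
S_v\le p\,u(v)A_v,\qquad \frac12\int_{-1}^1A_v\,dv\ge1-\frac{2R_B}{z}.
$$

*Proof.* By stationarity, switches in each direction have rate $S_v/2$. Their gaps are at least $\psi(v)$ and $\psi(-v)$, respectively. The first claim now follows from (4).

For the second, note that $A_v=\mathbb E[(2\hat c_t-1)y_t]$. We show that

$$
\frac12\int_{-1}^1(2\hat c_t-1)y_t\,dv\ge1-\frac{1-|y_t|}{z}.\tag{A.3}
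$$

By symmetry, we may assume $y_t=y\ge0$. If $y\ge\psi(-1)$, then $y=\psi(v^*)$ with $v^*=(y-1+z)/(zy)\in[-1,1]$. We have $\hat c_t=1$ for all $v\le v^*$, so the left side is at least $yv^*$, which equals the right side. If $y<\psi(-1)=(1-z)/(1+z)$, the right side is below $-y$, and (A.3) again holds. Take expectations and use $\mathbb E(1-|y_t|)=2R_B$. □

**Lemma 5.** *With the notation of Section 2.3, put*

$$
m_i=\frac{2\lambda\Delta_i}{w_ig_i(g_i+\Delta_i)}\quad(i<n),\qquad m_n=\frac{1+w_0}{g_n},\qquad M_n=\sum_{i=0}^nm_i.
$$

*For all small $p$ there is a model whose filter follows (7), with $\mathbb P(|y_t|=w_i)=m_i/M_n$. In this model, every real-time classifier satisfies $A-\lambda S/p\le1/M_n$.*

*Proof.* From $sw_i$ with $i<n$, the expected increment under (7) is

$$
s\frac{pw_i}{\lambda}\big(g_i-w_i-w_{n-i}\big)=-2p\,sw_i.
$$

From $sw_n$ it is $-2ps$. Hence $\mathbb E[y_{t+1}\mid y_t]=(1-2p)y_t$, which is (A.1).

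Give level $i$ the weight $m_i$, shared equally between the two signs. Let $pJ_{i+1}$ and $p\Phi_i$ be the flows out of level $i$ through climbs and reversals, with $J_0=J_{n+1}=0$. From (7),

$$
J_{i+1}=\frac{2}{g_i+\Delta_i}=\frac{2}{w_{i+1}+w_{n-i}-2\lambda}\quad(i<n),\qquad \Phi_i=\frac2{g_i}-J_{i+1}\quad(i\le n).
$$

In particular, $J_i=J_{n+1-i}$. The flow out of level $i$ is $2p/g_i$. The flow into it is

$$
p(\Phi_{n-i}+J_i)=p(\Phi_{n-i}+J_{n-i+1})=2p/g_{n-i}=2p/g_i.
$$

The weights are therefore stationary, and Lemma 2 supplies the model.

A reversal has probability at most $p|y_t|/\lambda$. At level $n$ this follows from $g_n>0$. So (A.2) holds with $H=2p/\lambda$, and Lemma 3 gives

$$
A-\frac{\lambda S}{p}\le A_B-\frac{\lambda S_B}{p}=\frac1{M_n}\sum_{i=0}^n(m_iw_i-\lambda\Phi_i).
$$

The terms with $i<n$ vanish, and the last term is $(1+w_0-2\lambda)/g_n=1$. □

We now place the levels of the ladder at the thresholds of Section 2.2.

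**Lemma 6.** *There is a continuous function $\bar e(z,\lambda)\in(0,z/2)$, defined for $\lambda>0$ and $0<z<1-\lambda$, such that*

$$
1-2R_2^*(e,\varphi)\le\lambda\varphi+\frac{1-2\bar e(z,\lambda)/z}{I(z,\lambda)}\qquad\text{for all }e>\bar e(z,\lambda),\ \varphi>0.\tag{A.4}
$$

*Moreover, $\bar e\to(1-\lambda)/2$ as $z\uparrow1-\lambda$ with $\lambda$ fixed, and $\bar e\to0$ as $\lambda\downarrow0$ with $z$ fixed.*

*Proof.* Write $h(v)=1/(1-\lambda u(v))$, which is even and at least one. Take $v_i=-1+2i/n$ and $w_i=\psi(v_i)$. Then $g_i=2/(u(v_i)h(v_i))\ge2(1-z-\lambda)>0$. Since $\psi'/\psi=z/(1-zv)$, we have, uniformly in $i<n$,

$$
m_i=\frac2n\big(m(v_i)+O(1/n)\big),\qquad m(v):=\frac{\lambda z\,u(v)^2h(v)^2}{2(1-zv)}.
$$

Also $m_n=h(1)$. As $n\to\infty$, the ladder models therefore satisfy

$$
M_n\to M:=h(1)+\int_{-1}^1m\,dv,\qquad R_B\to\bar e:=\frac1{2M}\int_{-1}^1(1-\psi)m\,dv.
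$$

The function $\bar e$ is positive and continuous. If $e>\bar e$, these models are admissible in (3) for large $n$, so Lemma 5 gives $1-2R_2^*(e,\varphi)\le\lambda\varphi+1/M$.

To evaluate $1/M$, use $1-(1-\psi(v))/z=v\psi(v)$ to write

$$
M(1-2\bar e/z)=h(1)+\int_{-1}^1v\,\psi\,m\,dv.
$$

Here $\psi m=\lambda z(1+zv)^2h^2/(2(1-z))$. Its odd part is $\lambda z^2vh^2/(1-z)=-h'/2$. Integration by parts now gives

$$
M(1-2\bar e/z)=h(1)-\frac12\int_{-1}^1vh'\,dv=\frac12\int_{-1}^1h\,dv=I(z,\lambda).
$$

This proves (A.4) and $\bar e<z/2$.

As $u\ge1$, we have $m\ge\lambda zh^2/4$, and Jensen's inequality gives $M\ge\lambda zI^2/2$. Thus $1-2\bar e/z\le2/(\lambda zI)$. By (8), $I\to\infty$ as $z\uparrow1-\lambda$, which proves the first limit. The second follows from $M\ge1$ and $m=O(\lambda)$. □

**Proposition 1.** *For all $0<e<1/2$ and $\varphi>0$, the frontier $R_2^*(e,\varphi)$ is given by (9).*

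*Proof.* For $0<\lambda<1-2e$, put

$$
V(\lambda)=\sup_{2e<z<1-\lambda}\frac{1-2e/z}{I(z,\lambda)},\qquad \Gamma=\inf_{0<\lambda<1-2e}\{\lambda\varphi+V(\lambda)\}.
$$

We must show that $1-2R_2^*=\Gamma$. Since $I\ge1$, we have $0<V(\lambda)\le1-2e/(1-\lambda)$. Letting $\lambda$ tend to either endpoint gives

$$
\Gamma\le(1-2e)\min\{1,\varphi\}.\tag{A.5}
$$

**Upper bound on the error.** Fix a model with $R_B\le e$. Consider random choices among finitely many classifiers of the form (6) and a constant classifier. For $\varphi'\ge0$, let $A^*(\varphi')$ be the supremum of their accuracies subject to $S\le\varphi'p$. Both $A$ and $S$ are linear in the mixing weights, so $A^*$ is concave and nondecreasing, with values in $[0,1]$.

Let $\lambda\ge0$ be a supergradient of $A^*$ at $\varphi$, and put $W=A^*(\varphi)-\lambda\varphi$. Every classifier in the class satisfies $A-\lambda S/p\le W$. The constant classifier gives $W\ge0$. There are three cases.

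If $\lambda\ge1-2e$, then $A^*(\varphi)\ge\lambda\varphi\ge\Gamma$ by (A.5).

If $\lambda=0$, Lemma 4 gives $A^*(\varphi)=W\ge1-2e/z$ for all $z<1$. Hence $A^*(\varphi)\ge1-2e\ge\Gamma$.

If $0<\lambda<1-2e$, take $2e<z<1-\lambda$. By Lemma 4,

$$
W\ge A_v-\lambda S_v/p\ge(1-\lambda u(v))A_v.
$$

Divide by $1-\lambda u(v)>0$ and average over $v$ to get $W\,I(z,\lambda)\ge1-2e/z$. Hence $W\ge V(\lambda)$, and again $A^*(\varphi)\ge\Gamma$.

**Lower bound on the error.** Fix $0<\lambda<1-2e$ and $0<e'<e$. By Lemma 6, $\bar e(\cdot,\lambda)$ is continuous and has limits $0$ and $(1-\lambda)/2>e$ at the ends of its domain. So some $z$ has $\bar e(z,\lambda)=e'$, and then $z>2e'$. By (A.4),

$$
1-2R_2^*(e,\varphi)\le\lambda\varphi+\frac{1-2e/z}{I(z,\lambda)}+\frac{2(e-e')}{z\,I(z,\lambda)}\le\lambda\varphi+V(\lambda)+\frac{e-e'}{e'}.
$$

If $z\le2e$, the last step uses $V(\lambda)>0$. Let $e'\uparrow e$ and take the infimum over $\lambda$. □

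**Corollary 1.** *For $K=2$ and $\varphi>1$, the antithetic classifier with $z=1/C(\varphi)$ has $S\le\varphi p$ and $R\le C(\varphi)R_B$. Moreover, $R_2^*(e,\varphi)/e\to C(\varphi)$ as $e\to0$.*

*Proof.* The number $z=1/C(\varphi)$ is the root in $(0,1)$ of

$$
\int_0^1u(v)\,dv=\frac{1-z^2/3}{1-z}=\varphi.
$$

Lemma 4 and $A_v\le1$ give $S\le\varphi p$ and $R\le R_B/z$. Without (1), the expected gap of a stationary classifier equals $\mathbb P(\hat c_{t-1}=c_{t-1})-\mathbb P(\hat c_{t-1}=c_t)\le p$. So $S_v\le pu(v)$ still holds, as does (A.3).

For the limit, Jensen's inequality gives $I(z,\lambda)\ge1/(1-\lambda\varphi)$. Then (A.4) implies

$$
R_2^*(e,\varphi)\ge(1-\lambda\varphi)\,\bar e(z,\lambda)/z\qquad\text{whenever }e>\bar e(z,\lambda).
$$

Fix $0<\lambda_0<1-z$ and let $e<\bar e(z,\lambda_0)$. By Lemma 6, every $e'\in(0,e)$ equals $\bar e(z,\lambda)$ for some $\lambda<\lambda_0$. Thus $R_2^*(e,\varphi)\ge(1-\lambda_0\varphi)e/z$. As $\lambda_0$ can be arbitrarily small, the limit follows. □

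**Corollary 2.** *Equation (9) remains true for additive models whose noise has conditional mean zero, finite variance and a conditional distribution determined by $x_{t-1}$.*

*Proof.* It suffices to rewrite each ladder model in this form. Given $y_{t-1}=y$, let $Q_0$ and $Q_1$ be the laws of $y_t$ under $c_t=0$ and $c_t=1$ in the proof of Lemma 2. The ratio $Q_1/Q_0$ exceeds one at outcomes above $(1-2p)y$ and is less than one at outcomes below it. Staying and climbing therefore favor one label, and a reversal favors the other.

Use an independent coin to split the reversal into parts, one for each other possible outcome. Take the weights proportional to the values of $|Q_1-Q_0|$ at those outcomes, and pair each part with its outcome. Each pair then has the same probability under $Q_0$ and $Q_1$. So we can generate $y_t$ by choosing one of at most two pairs, independently of the label, and running an experiment with two outcomes.

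Such an experiment is determined by its two likelihood ratios $1/r_+>1>r_-$, where $r_\pm\in[0,1)$. Take integer noise $\eta$ with $\mathbb P(\eta=k)$ proportional to $r_+^k$ for $k\ge0$ and to $r_-^{-k}$ for $k\le0$, where $0^0=1$. The likelihood ratio of $c_t+\eta$ is $1/r_+$ at values of at least one, and $r_-$ at the other values. This noise thus reproduces the experiment, and it has finite variance.

Shift the noise of the second pair by $1/2$, subtract the mean of the resulting mixture, and add an independent term $\pm\delta_y$ with a fair sign. Choose the finitely many numbers $\delta_y$ so that the total shifts, over all states, pairs and signs, are distinct modulo one. Call the resulting noise $\eta_t$.

Now $x_t=c_t+\eta_t$ reveals the shift, and hence $y_{t-1}$ and $y_t$. The conditional law of $\eta_t$ has mean zero and depends only on $y_{t-1}$, which is a function of $x_{t-1}$. The likelihood ratio of $x_t$ depends only on $(y_{t-1},y_t)$, so the rest of $x_t$ can be simulated from an independent seed. The two models therefore have the same Bayes error and the same attainable pairs $(R,S)$. □

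**Proposition 2.** *For fixed $K\ge2$ and $a\in\mathbb R$, we have $R_K^*(e,1+a\sqrt e)=(\rho+o(1))\sqrt e$ as $e\to0$, where $\rho>0$ and $\kappa\rho^2+a\rho=1$.*

*Proof.* Put $\varphi=1+a\sqrt e$, and note that $1/\rho-a=\kappa\rho$. Throughout, $e$ is small.

**Upper bound on the error.** For $0<\theta<1/2$, the *$\theta$-classifier* reports the label whose posterior most recently was at least $1-\theta$, and 0 if there has been none. Its switches have gaps of at least $1-2\theta$, so (4) gives

$$
(1-2\theta)S_\theta\le pA_\theta.\tag{A.6}
$$

Let $z=\sqrt e/\rho$ and draw $\theta$ uniformly from $(0,z)$. The classifier agrees with $c_t^B$ unless $\theta<1-\max_k\pi_t(k)$, an event of probability at most $R_B/z$. Hence $R\le e+e/z$. By (A.6) and $A_\theta\le1$, we also have $S_\theta/p\le A_\theta+2\theta/(1-2z)$. Averaging gives $S/p\le A+z'$, where $z'=z/(1-2z)$.

Use this classifier with probability $\omega=\min\{1,\varphi/(A+z')\}$, and a constant classifier otherwise. The mixture meets the budget, and its accuracy is $\omega A\ge\min\{A,\varphi-z'\}$. Its error is therefore at most

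$$
\max\left\{e+\frac ez,\ \frac{z'-a\sqrt e}{\kappa}\right\}=(\rho+o(1))\sqrt e.
$$

**Lower bound on the error.** Now let $z\in(0,1/2)$ solve $\rho^2z^2(1+z)/(1-z)^2=e$, so that $z=(1+o(1))\sqrt e/\rho$. Put

$$
n=\lceil1/z\rceil,\qquad\theta_i=iz/n,\qquad\beta=1+\frac{K-1}{2\rho^2}.
$$

The filter has *certain* states, which put all mass on one label, and *alarm* states $(k,j,i)$ with $k\ne j$ and $1\le i\le n$. An alarm state puts mass $1-\theta_i$ on $k$ and $\theta_i$ on $j$. We identify $(k,j,0)$ with the certain state $k$. The chain stays put except for the following moves.

- From the certain state $j$, it moves to $(k,j,n)$ with probability $q/(1-z)$, for each $k\ne j$.
- From an alarm state $(k,j,i)$, it moves to the certain state $j$ with probability $\beta q$, and to each certain state $l\notin\{j,k\}$ with probability $q$.
- From the same state, it moves to $(k,j,i-1)$ with probability $q(n/z)\big((\beta-1)(1-\theta_i)+\theta_i\big)$.

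These are valid probabilities for small $p$. Every label with zero mass receives expected mass $q$, as (A.1) requires. In an alarm state, the expected change in the mass of $j$ is

$$
q\big[\beta(1-\theta_i)-(K-2)\theta_i-(\beta-1)(1-\theta_i)-\theta_i\big]=q(1-K\theta_i),
$$

which also agrees with (A.1). The remaining coordinate follows because the masses sum to one. Lemma 2 thus supplies a model.

Let $\nu\le p/(1-z)$ be the stationary rate of moves from certain states to alarm states. The flow through each level $i$ is at most $\nu$. The probability of leaving that level is at least $q(n/z)(\beta-1)(1-z)$. So each level has stationary probability at most $2\rho^2z/(n(1-z)^2)$. Summing over levels shows that the alarm states have total probability $O(z)$, whence $\nu=p(1+O(z))$. It also gives

$$
R_B\le\frac{\rho^2z^2(1+1/n)}{(1-z)^2}\le e.
$$

A switch of the Bayes classifier has gap $1-2z$ if it starts an alarm, and gap 1 otherwise. By (4),

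$$
S_B=p(1-\kappa R_B)+2z\nu=p\big(1+2z+O(z^2)\big).
$$

In a certain state, the left side of (A.2) is $Kq/(1-z)$ and the difference of posteriors is 1. In an alarm state, the left side is at most $(K-2+2\beta)q$ and the difference is at least $1-2z$. As $\beta>1$, condition (A.2) holds with

$$
H=\frac{(K-2+2\beta)q}{1-2z}=\frac{p(\kappa+\rho^{-2})}{1-2z}.
$$

By Lemma 3, every real-time classifier with $S\le\varphi p$ has

$$
R\ge\frac{S_B-\varphi p}{H}=\left(\frac{2/\rho-a}{\kappa+\rho^{-2}}+o(1)\right)\sqrt e=(\rho+o(1))\sqrt e.\qquad\square
$$

**Proposition 3.** *In the Gaussian model with fixed $\sigma$, fixed $\alpha\in(0,\infty]$ and $\varphi=1+p^\alpha$, equation (13) holds as $p\to0$.*

*Proof.* Write $b=\min\{\alpha,1\}$, $L=\log(1/p)$ and $D=1/(2\sigma^2)$. By (12), we must show that the infimum is $(1+b+o(1))pL/D$.

Let $Z_t$ be the log-likelihood ratio of $x_t$ in favor of the true label $c_t$. The $Z_t$ are i.i.d. $\mathrm N(D,2D)$, and each is independent of all labels and of the earlier observations. Call a switch at $t$ *false* if $\hat c_t\ne c_t$. Let $f$ be the rate of false switches, defined as in (2).

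**Upper bound on the error.** Use the $\theta$-classifier with $\theta=\max\{R_B,(\varphi-1)/4\}$. By (A.6), $(1-2\theta)S\le p(1-2R)$. If $\theta=R_B\le R$, this gives $S\le p$. Otherwise it gives $S\le p(1+4\theta)=\varphi p$. By (12), we have $\theta\to0$, $p/\theta\to0$ and $\log(1/\theta)=(b+o(1))L$.

An *error spell* is a maximal run of dates on which $c_t$ is constant and $\hat c_t\ne c_t$. Each spell starts with a change of label or a false switch. Since $f\le\theta S$, spells start at a rate of at most $p(1+o(1))$.

Let $O_t$ be the posterior odds of the true label. During a spell, $O_t<1/\theta$. On consecutive dates of a spell, Bayes' rule therefore gives

$$
O_t=\exp(Z_t)\frac{(1-p)O_{t-1}+p}{pO_{t-1}+1-p}\ge\exp(Z_t-\delta)\max\{O_{t-1},p\},\qquad\delta:=\log\frac{1+p/\theta}{1-p}\to0.
$$

A spell starting at $t$ thus has length at most

$$
\tau=\min\Big\{j:\ \sum_{i=1}^j(Z_{t+i}-\delta)\ge L+\log(1/\theta)\Big\},
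$$

and $\tau$ is independent of the event that a spell starts at $t$. For a random walk with increments $X$ of positive mean, the expected overshoot of a positive level is at most $\mathbb EX^2/\mathbb EX$ (Lorden, 1970). Wald's identity then gives $\mathbb E\tau=(1+b+o(1))L/D$. Multiplying by the rate of spells proves the upper bound.

**Lower bound on the error.** Take any real-time classifier with $S\le\varphi p$. We may assume $R\le3pL/D$, since otherwise there is nothing to prove. The estimates below are uniform over such classifiers. The gap at a switch is $1-2\pi_t(1-\hat c_t)$, so Lemma 1 gives

$$
f\le p\big((\varphi-1)/2+R\big)=O(p^{1+b}L).\tag{A.7}
$$

Fix $0<\gamma<1$ and put $n=\lfloor(1-\gamma)(1+b)L/D\rfloor$. Define three events.

- $U_t$: the label changes at $t+1$ and then stays constant through $t+n$.
- $N_t$: the label is constant from $t$ through $t+n$.
- $G_t$: we have $\hat c_t=c_t$, and $\hat c_{t'}\ne c_t$ for some $t<t'\le t+n$.

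Both $U_t$ and $N_t$ are independent of the seed and of all labels and observations up to $t$. On $N_t\cap G_t$ there is a false switch in $(t,t+n]$. Hence the upper long-run average of $\mathbb P(G_t\mid N_t)$ is at most $nf/(1-p)^n$.

The event $G_t$ is determined by $c_t$, the seed and the observations up to $t+n$. The log-likelihood ratio between their joint laws given $U_t$ and given $N_t$ is distributed as $\mathrm N(nD,2nD)$ under $U_t$. A change of measure and Chebyshev's inequality give

$$
\mathbb P(G_t\mid U_t)\le\exp\big((1+\gamma)nD\big)\,\mathbb P(G_t\mid N_t)+\frac{2}{\gamma^2nD}.
$$

The exponential factor is at most $p^{-(1-\gamma^2)(1+b)}$. By (A.7), the upper long-run average of $\mathbb P(G_t\mid U_t)$ is therefore $o(1)$. The same holds for $\mathbb P(\hat c_t\ne c_t\mid U_t)=R_t$.

If $U_t$ occurs, $\hat c_t=c_t$ and $G_t$ fails, the classifier is wrong on all $n$ dates in $(t,t+n]$. These windows are disjoint for distinct $t$ at which $U_t$ occurs. Consequently,

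$$
R\ge np(1-p)^{n-1}(1-o(1))=\big((1-\gamma)(1+b)-o(1)\big)pL/D.
$$

Letting $\gamma\downarrow0$ completes the proof. □
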